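# Bootstrap for change point detection in high-dimensional time series regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sliding-window likelihood ratio statistic when the observations are serially dependent and the number $p$ of regression parameters may be proportional to the window size $h$. The data are stationary and sub-Gaussian, with (stretched) exponentially decaying dependence. The fitted model, for instance linear or logistic, may be misspecified or ridge-penalised, but it must be well posed and non-degenerate. For $\log^C n\le p\le Kh$ we prove that the whole path of the statistic over $n$ observations is approximately a stationary Gaussian process. A bootstrap that uses the observed path as a moving-average filter then gives asymptotically exact critical values, from a calibration stretch of length at least $h\log^C n$. In linear regression with exogenous noise, the resulting test detects a change with $h\|\theta_2-\theta_1\|^2\ge\sqrt p\,\log^C n$, even if the calibration stretch contains it.

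## 1 Introduction

A change point of a sequence $Y_1,\dots,Y_n$ is a moment at which its law switches from one stationary regime to another. In regression, $Y_i=(y_i,\psi_i)$ consists of a response and $p$ covariates, and one asks whether the relation between them stays the same. Economic, network and sensor data typically have many covariates and are correlated in time.

This paper concerns the likelihood ratio test (LRT) in a sliding window. The test compares one fit on $2h$ consecutive observations with separate fits on the two halves; its use for regression breaks goes back to Quandt (1960). Buzun and Avanesov (2017) convolve the LRT with a pattern and calibrate the maximum by a weighted bootstrap. Their analysis assumes independent data and rests on the Wilks expansion

$$\sqrt{2\,\mathrm{LRT}}\approx\|\xi+\Delta\|,$$

where $\xi$ is a normalised score and $\Delta$ reflects the change. Their error bound vanishes only if $p$ is at most a small power of $h$. Their simulations, however, use $p=30$ with $h$ between 10 and 50.

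When $p$ is comparable with $h$, the Wilks expansion is no longer available. The chi-square approximation is governed by $p^{3/2}/h$ (Portnoy, 1988; Chardon, Pathak and Zhivotovskiy, 2026), and the theory of the weighted likelihood bootstrap in Spokoiny and Zhilova (2015) requires $p^3/h$ to be small. For $p\asymp h$, standard bootstraps fail already in linear regression (El Karoui and Purdom, 2018). Sur and Candès (2019) find the law of the logistic LRT in this regime, for independent Gaussian covariates and a fixed number of restrictions. A change point test imposes $p$ restrictions in each of many overlapping windows.

Under serial dependence, Li, Chen, Wang and Wu (2024) and Wu (2026) calibrate high-dimensional scans for a change in the mean, where the statistic is an explicit quadratic form. Esmaili Mallory, Huang and Austern (2025) obtain the limiting risk of high-dimensional logistic regression with dependent data, whereas calibration requires fluctuations. Arpino and Venkataramanan (2026) estimate change locations in high-dimensional generalised linear models. To my knowledge, no null approximation or valid calibration of the LRT scan is known for dependent data with $p\asymp h$.

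We provide both. Assume stationary sub-Gaussian data with rapidly decaying dependence, a well-posed and non-degenerate fit, and $\log^C n\le p\le Kh$. Then the LRT path is approximately Gaussian (Theorem 1). The coordinates of $\psi_i$ need not be independent, and the model need not be correct. The mean and covariance of the path can be estimated from the path itself. This gives a bootstrap that needs no refitting and no estimate of a long-run covariance matrix (Theorem 2).

The main obstacle concerns the leave-one-out method (see El Karoui, 2018), which requires the removed observations to be independent of the remaining ones. In a time series, every removed set has neighbours that remain. Section 5.2 overcomes this by showing that the influence passing along the chain of neighbours decays exponentially. The decay argument for banded matrices is that of Demko, Moss and Smith (1984).

Sections 5.3 and 5.4 then reduce the problem to independent blocks. Section 5.5 proves normality from second differences, in the spirit of Chatterjee (2008, 2009). It uses the smoothing of Chernozhukov, Chetverikov and Kato (2013) and the grouping of summands from Buzun and Avanesov (2017).

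## 2 Procedure

Let $y_i\in\mathbb R$ and $\psi_i\in\mathbb R^p$. We fit a canonical generalised linear model with an optional ridge penalty:

$$l_i(\theta)=y_i\psi_i^\top\theta-g(\psi_i^\top\theta)-\tfrac\lambda2\|\theta\|^2,\qquad L_S(\theta)=\sum_{i\in S}l_i(\theta).$$

Let $\hat\theta_S$ maximise $L_S$ over $\Theta=\{\|\theta\|\le R+1\}$. Under the conditions below, this constraint is inactive with overwhelming probability. For a position $t$ put $I_l=[t-h,t)$, $I_r=[t,t+h)$ and $I=I_l\cup I_r$. The LRT statistic is

$$T_h(t)=L_{I_l}(\hat\theta_{I_l})+L_{I_r}(\hat\theta_{I_r})-L_I(\hat\theta_I)\ge0 .\tag{T}$$

A *pattern* is a function $P$ supported on $\{-h,\dots,h\}$ with $\sum_s|P(s)|=1$. Following Buzun and Avanesov, define

$$\mathrm{TP}(\tau)=\sum_sP(s)\sqrt{2T_h(\tau+s)},\qquad\tau\in\mathcal T=\{2h+1,\dots,n-2h+1\}.\tag{TP}$$

The *point pattern* $P(s)=\mathbf 1\{s=0\}$ gives the plain LRT. Their triangle pattern is proportional to $1/2-|s|/h$.

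*Filter bootstrap.* Choose a calibration stretch $\mathcal T_0\subset\mathcal T$ of $N\ge h$ consecutive positions. Let $\overline{\mathrm{TP}}$ be the average of $\mathrm{TP}$ over $\mathcal T_0$. Draw independent standard normal variables $\gamma_j$ and set

$$\mathrm{TP}^\flat(\tau)=\overline{\mathrm{TP}}+\frac1{\sqrt N}\sum_{k\in\mathcal T_0}\gamma_{\tau+k}\bigl(\mathrm{TP}(k)-\overline{\mathrm{TP}}\bigr),\qquad\tau\in\mathcal T.\tag{TPb}$$

Write $\mathbb P^\flat$ for probability given the data, and let $z^\flat(\alpha)$ be the $(1-\alpha)$-quantile of $\max_{\mathcal T}\mathrm{TP}^\flat$ under $\mathbb P^\flat$. A position $\tau$ is marked as a change point if $\mathrm{TP}(\tau)>z^\flat(\alpha)$.

Each bootstrap path costs one convolution. Gaussian surrogate series with the sample autocovariance are a familiar device (Theiler et al., 1992). What has to be proved is that they reproduce the extremes of the LRT.

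## 3 Main results

All objects may depend on $n$, and statements hold for all large $n$. The constant $K\ge2$ is fixed, and $C$ denotes constants depending only on $K$. An event holds *with overwhelming probability* (w.o.p.) if its probability is $1-O(n^{-\beta})$ for every $\beta$, uniformly in all indices.

**(G)** The function $g$ is convex and $C^4$, with $|g''|,|g'''|,|g''''|\le K$. Either $|g'|\le K$ or $g(u)=u^2/2$. Also $0\le\lambda\le K$.

**(SG)** $\mathbb E\exp(y_i^2/K^2)\le2$, and $\mathbb E\exp((v^\top\psi_i)^2/K^2)\le2$ for every unit vector $v$.

**(D)** $Y_i=f(\zeta_i,\zeta_{i-1},\dots)$ for i.i.d. innovations $\zeta_j$. If $Y_i^{[m]}$ is obtained by replacing all $\zeta_j$ with $j\le i-m$ by independent copies, then

$$\mathbb E\|Y_i-Y_i^{[m]}\|\le n^K\exp(-m^{1/K}).$$

**(W)** $R\le\log^Kn$, and $\mathbb E\,l_1$ has a maximiser $\theta^*$ with $\|\theta^*\|\le R$. For each interval $I$ of length $h$ or $2h$ and each $S\subset I$ with $|I\setminus S|\le h/\log^Kn$, w.o.p.

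$$\|\hat\theta_S\|\le R,\qquad-\nabla^2L_S(\theta)\succeq\frac h{\log^Kn}\,\mathrm{Id}\quad\text{for all }\theta\in\Theta.$$

**(V)** Both $\mathbb E\,T_h(t)$ and $\operatorname{Var}\sum_sP(s)T_h(\tau+s)$ are at least $p/\log^Kn$.

Condition (D) is functional dependence in the sense of Wu (2005). Condition (W) says that the fit is well posed, and it is automatic with a ridge penalty (Section 4). Condition (V) excludes degenerate data, and Theorem 3 gives a simple criterion for it.

**Theorem 1 (Gaussian approximation).** *Assume (G), (SG), (D), (W), (V) and $p\le Kh$. Let $\widetilde{\mathrm{TP}}$ be the stationary Gaussian sequence with the same mean and covariance as $\mathrm{TP}$. Then, uniformly over all rectangles $\mathcal R\subset\mathbb R^{\mathcal T}$,*

$$\bigl|\mathbb P(\mathrm{TP}\in\mathcal R)-\mathbb P(\widetilde{\mathrm{TP}}\in\mathcal R)\bigr|\le p^{-1/96}\log^Cn .$$

**Theorem 2 (Bootstrap precision).** *Under the conditions of Theorem 1, put*

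$$\varrho=\bigl(p^{-1/96}+(h/N)^{1/6}\bigr)\log^Cn .$$

*Then w.o.p. $\sup_{\mathcal R}|\mathbb P^\flat(\mathrm{TP}^\flat\in\mathcal R)-\mathbb P(\mathrm{TP}\in\mathcal R)|\le\varrho$. Moreover,*

$$\sup_{0<\alpha<1}\Bigl|\mathbb P\Bigl(\max_{\tau\in\mathcal T}\mathrm{TP}(\tau)>z^\flat(\alpha)\Bigr)-\alpha\Bigr|\le\varrho .$$

**Remark.**

1. The bounds tend to zero once $p$ and $N/h$ exceed a sufficiently large power of $\log n$. The monitoring horizon may therefore be much longer than the calibration stretch.
2. The event that no alarm occurs before a given time is a rectangle. So the bootstrap also reproduces the law of the first false alarm at a fixed threshold.
3. Growth of $p$ is essential. For fixed $p$, the classical limit of $\sqrt{2T_h(t)}$ is the norm of a Gaussian vector, which is not Gaussian.
4. The exponents have not been optimised. Poisson regression and non-smooth penalties are not covered.

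For (V) it is enough that each response contains some noise of its own and that the pattern does not oscillate too fast.

**(F)** $\zeta_i=(\omega_i,\zeta_i')$ with independent components. The covariates depend only on the sequence $\zeta'$, the response $y_i$ depends only on $\omega_i$ and $\zeta'$, and $\mathbb E[\operatorname{Var}(y_i\mid\zeta')\,\|\psi_i\|^2]\ge p/K$.

**(P)** There are $t_1,t_2$ with $3h/K\le t_2-t_1\le h-3h/K$ such that $|\sum_{s_1\le s\le s_2}P(s)|\ge1/K$ whenever $|s_1-t_1|\le h/K$ and $|s_2-t_2|\le h/K$.

The point and triangle patterns satisfy (P) for large $K$, with $t_2=-t_1=h/4$.

**Theorem 3 (Non-degeneracy).** *Assume (G), (SG), (D), (W), (F), (P) and $\log^Cn\le p\le Kh$. Then (V) holds with a larger constant $K$.*

The last result concerns sensitivity. It is proved only for least squares with the point pattern.

**Theorem 4 (Sensitivity).** *Let $g(u)=u^2/2$ and $\lambda=0$. Use the point pattern, and maximise over all of $\mathbb R^p$. For some $\tau^*\in\mathcal T$ let*

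$$y_i=\psi_i^\top\theta_1+e_i\quad(i<\tau^*),\qquad y_i=\psi_i^\top\theta_2+e_i\quad(i\ge\tau^*).$$

*Suppose that the unchanged sequence $(\psi_i^\top\theta_1+e_i,\psi_i)$ satisfies the conditions of Theorem 1, and that $\mathbb E[\exp(x^\top e)\mid\psi_1,\dots,\psi_n]\le\exp(K\|x\|^2)$ for all $x\in\mathbb R^n$. Let $p\ge\log^Cn$, $N\ge h\log^Cn$ and $\alpha\ge1/n$. If*

$$h\|\theta_2-\theta_1\|^2\ge\sqrt p\,\log^Cn,$$

*then w.o.p. $\max_{\mathcal T}\mathrm{TP}>z^\flat(\alpha)$, and the maximum is attained within distance $h$ of $\tau^*$. The calibration stretch may contain $\tau^*$.*

On the scale $\sqrt h\,\|\theta_2-\theta_1\|$, this is the $p^{1/4}$ term in the sufficient condition of Buzun and Avanesov. Their additional Wilks remainder, of order $p/\sqrt h$, is absent.

## 4 Examples

No simulations are reported. This section verifies the conditions in three cases, enlarging $K$ when necessary and assuming $p\ge\log^Cn$. Write $\Psi_S$ for the matrix with rows $\psi_i^\top$, $i\in S$.

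*Ridge penalty, arbitrary design.* Assume (G), (SG), (D), $p\le Kh$ and $\lambda\ge1/K$. Then $-\nabla^2L_S\succeq\lambda|S|\,\mathrm{Id}$ and $\|\theta^*\|\le C$. Also,

$$\|\hat\theta_S\|\le\|\Psi_S\|\,\bigl\|(y_i-g'(0))_{i\in S}\bigr\|\big/(\lambda|S|).$$

By the bound on $\|\Psi_S\|$ in Section 5.1, which uses only (SG) and (D), this is w.o.p. at most a power of $\log n$. So (W) holds with $R$ equal to that power.

*Least squares with autoregressive covariates.* Let $\psi_i=\Phi\psi_{i-1}+\xi_i$, with i.i.d. $\xi_i\sim\mathcal N(0,\mathrm{Id})$ and $\|\Phi\|\le1-1/K$. The spectral density is bounded above and below. Hence, for a unit vector $v$, the covariance matrix of $\Psi_Sv$ has spectrum in $[1/C,C]$.

Fix an interval $I$ of length at most $2h$. A net argument gives $\|\Psi_I\|\le C\sqrt h$ w.o.p. For $S\subset I$ with $|S|\ge p+h/(2K)$, we have $\mathbb P(\|\Psi_Sv\|\le2c\sqrt h)\le(Cc)^{|S|}$. Take a union bound over a net of $(C/c)^p$ vectors and over at most $2^{2h}$ sets $S$. For a small constant $c$, w.o.p.

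$$\Psi_S^\top\Psi_S\succeq c^2h\,\mathrm{Id}\quad\text{for all such }S.\tag{1}$$

Let $y_i=\psi_i^\top\theta_1+e_i'+\omega_i$, where $\|\theta_1\|\le K$, $e'$ is a fixed stable Gaussian autoregression, and $\omega_i$ are i.i.d. standard normal. Take $\psi$, $e'$ and $\omega$ independent. Then (SG), (D), (F) and the noise condition of Theorem 4 hold. For $\lambda=0$ and $p\le(1-1/K)h$, (1) gives (W).

*Unpenalised logistic regression.* Take the same covariates, and let the labels be conditionally independent and follow the logistic model with $\|\theta^*\|\le K$. Generating $y_i$ from a uniform variable $\omega_i$ gives (SG), (D) and (F).

Put $R=K+1$. For $\theta\in\Theta$ we have $\sum_{i\in I}(\psi_i^\top\theta)^2\le Ch$, so all but $h/4$ of the values $|\psi_i^\top\theta|$ are bounded by a constant. If $p\le h/4$, (1) applied to these rows gives $-\nabla^2L_S\succeq(h/C)\,\mathrm{Id}$ on $\Theta$. Hoeffding's inequality and a net give $\|\nabla L_S(\theta^*)\|\le C\sqrt{ph}$ w.o.p. Thus $\|\hat\theta_S-\theta^*\|\le C\sqrt{p/h}$, and (W) holds when $p/h$ is below a small constant.

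## References

- Arpino, G. and Venkataramanan, R. (2026). Inferring change points in regression via sample weighting. arXiv:2604.11746.
- Buzun, N. and Avanesov, V. (2017). Bootstrap for change point detection. arXiv:1710.07285.
- Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.
- Chatterjee, S. (2008). A new method of normal approximation. *Ann. Probab.* 36.
- Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143.
- Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41.
- Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* 45.
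- Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses of band matrices. *Math. Comp.* 43.
- El Karoui, N. (2018). On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probab. Theory Related Fields* 170.
- El Karoui, N. and Purdom, E. (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. *J. Mach. Learn. Res.* 19.
- Esmaili Mallory, M., Huang, K. H. and Austern, M. (2025). Universality of high-dimensional logistic regression and a novel CGMT under dependence with applications to data augmentation. *COLT*.
- Li, J., Chen, L., Wang, W. and Wu, W. B. (2024). $\ell^2$ inference for change points in high-dimensional time series via a two-way MOSUM. *Ann. Statist.* 52.
- Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* 16.
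- Quandt, R. E. (1960). Tests of the hypothesis that a linear regression system obeys two separate regimes. *J. Amer. Statist. Assoc.* 55.
- Spokoiny, V. and Zhilova, M. (2015). Bootstrap confidence sets under model misspecification. *Ann. Statist.* 43.
- Sur, P. and Candès, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS* 116.
- Theiler, J., Eubank, S., Longtin, A., Galdrikian, B. and Farmer, J. D. (1992). Testing for nonlinearity in time series: the method of surrogate data. *Physica D* 58.
- Wu, W. B. (2005). Nonlinear system theory: another look at dependence. *PNAS* 102.
- Wu, W. B. (2026). Gaussian quadratic calibration for Euclidean MOSUM under strong cross-sectional dependence. arXiv:2612.02796.

## 5 Appendix

### 5.1 Notation and elementary bounds

Theorems 1 and 2 are trivial when $p$ is below a fixed power of $\log n$. We may therefore assume throughout that $p$, and hence $h$, exceeds any fixed power of $\log n$ that is needed. Put

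$$\epsilon=\sqrt{p/h}\le\sqrt K,\qquad\eta=\sqrt p/h,\qquad b=\lceil p^{1/16}\rceil .$$

Write $X\prec a$, or $X=O_\prec(a)$, if $|X|\le a\log^Cn$ w.o.p. Such bounds survive unions over polynomially many indices.

Call $X$ *tame* if each of its moments grows at most polynomially in $n$. Every variable integrated below is tame, because $\Theta$ is bounded. Quantities defined through the inverse Hessian of a set $S$ are set to zero when the event in (W) fails for $S$.

For a function of independent variables $X_1,X_2,\dots$, let $\mathbb E_j$ integrate out $X_j$, and put $\mathsf d_j=1-\mathbb E_j$.

**Lemma 1.** *Let $X$ be tame, and let $a,a_j\ge n^{-C}$ be deterministic.*

1. *If $X\prec a$, then $\mathbb E[|X|\mid\mathcal F]\prec a$ for every $\sigma$-field $\mathcal F$.*
2. *If $X$ depends on polynomially many independent variables and $\mathsf d_jX\prec a_j$, then $X-\mathbb EX\prec(\sum_ja_j^2)^{1/2}$.*

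*Proof.* By Cauchy–Schwarz, $\mathbb E|X|\mathbf 1\{|X|>a\log^Cn\}$ is smaller than every power of $n$. Markov's inequality gives part 1.

By part 1, the Doob martingale differences of $X$ are $\prec a_j$. Truncate them at $a_j\log^Cn$ and recentre. W.o.p. this changes their sum by less than any power of $n$. Azuma's inequality gives part 2. ∎

*Finite memory.* Take $m=\lceil\log^{2K}n\rceil$. Form $Y_i^{[m]}$ with copies drawn separately for each $i$, and regard these copies as part of $\zeta_i$. The new sequence is stationary and has the same marginal law. Its $i$-th term depends only on $\zeta_{i-m+1},\dots,\zeta_i$.

By (D), w.o.p. $\max_{i\le n}\|Y_i-Y_i^{[m]}\|\le\exp(-\frac12\log^2n)$. So the likelihoods and their first two derivatives change, uniformly on $\Theta$, by less than any power of $n$. The same is then true of $T_h$, of $\mathrm{TP}$, and of their means and covariances. Conditions (W) and (V) persist with slightly worse constants, and (F) persists unchanged.

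All estimates below have only polynomial accuracy, so we work with the finite-memory sequence from now on. *Sets of observations at mutual distance at least $m$ are then independent.*

*Basic bounds.* By (SG),

$$y_k\prec1,\qquad\|\psi_k\|\prec\sqrt p,\qquad x^\top\psi_k\prec\|x\|\ \text{ if $x$ is independent of $\psi_k$}.\tag{2}$$

Let $|S|\le2h$, and split $S$ into $m$ classes of independent observations. Apply the usual net bound to each class of rows, and Bernstein's inequality to each coordinate of the centred scores. This gives, w.o.p.,

$$\|\Psi_S\|^2\le Cmh,\qquad\|\nabla L_S(\theta^*)\|\prec\sqrt{p|S|}.\tag{3}$$

A *sample* is a deterministic set obtained from an interval of length $h$ or $2h$ by deleting $\prec h/b$ indices. Condition (W) applies to every sample.

Suppose that $F$ has the curvature in (W) and $\theta_0\in\Theta$. Strong concavity gives

$$\bigl\|\operatorname{argmax}_\Theta F-\theta_0\bigr\|\prec\frac{\|\nabla F(\theta_0)\|}h,\qquad0\le\max_\Theta F-F(\theta_0)\prec\frac{\|\nabla F(\theta_0)\|^2}h.\tag{4}$$

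For a sample $S$ define

$$G(S)=L_S(\hat\theta_S)-L_S(\theta^*),\qquad A_S(\theta)=-\nabla^2L_S(\theta),\qquad A_S=A_S(\hat\theta_S).$$

Then $T_h(t)=G(I_l)+G(I_r)-G(I)$. By (3) and (4),

$$\|\hat\theta_S-\theta^*\|\prec\epsilon,\qquad0\le G(S)\prec p.\tag{5}$$

### 5.2 Locality of the fit

Put $\kappa=m\log^{K+1}n$ and $\ell=m(\lceil\kappa\log^2n\rceil+4)$, so that $\ell\prec1$. Fix an index $i$, write $d(k)=|k-i|$, and define

$$B=\{k:d(k)\le\ell\},\qquad B^\circ=\{k:d(k)\le\ell-m\},\qquad\partial=B\setminus B^\circ.$$

For a sample $S$ let $S_0=S\setminus B$. The observations in $B^\circ$ are independent of those in $S_0$. The observations in the shell $\partial$ need not be.

For weights $w\in[0,1]^B$ put $L_w=L_{S_0}+\sum_{k\in B}w_kl_k$ and $A_w(\theta)=-\nabla^2L_w(\theta)$.

**Lemma 2.** *Let $d(k)\le m$ and $k'\in\partial$. Then*

$$\psi_k^\top A_w(\theta)^{-1}\psi_{k'}\prec\eta,$$

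*simultaneously for all $w$ and all $\theta\in\Theta$ with $\|\theta-\hat\theta_{S_0}\|\prec\eta$. If $g$ is quadratic, $\theta$ is arbitrary.*

*Proof. Step 1: the inverse Hessian is stable on independent vectors.* Let $j\in B^\circ$. By (2), $\max_{s\in S_0}|\psi_s^\top A_{S_0}^{-1}\psi_j|\prec\eta$.

We have $A_{S_0}(\theta)-A_{S_0}=\sum_{s\in S_0}c_s\psi_s\psi_s^\top$, where $\|c\|_2\le K\|\Psi_{S_0}\|\,\|\theta-\hat\theta_{S_0}\|$. The resolvent identity and (3) give

$$\bigl\|\bigl(A_{S_0}(\theta)^{-1}-A_{S_0}^{-1}\bigr)\psi_j\bigr\|\prec h^{-1}\,\|\Psi_{S_0}\|\,\|c\|_2\,\eta\prec\eta^2.\tag{6}$$

For quadratic $g$ the left side is zero.

*Step 2: an almost banded matrix.* Let $H=\Psi_BA_{S_0}(\theta)^{-1}\Psi_B^\top$. Suppose that $j,j'\in B$ and $d(j')\ge d(j)+m$. Then $j\in B^\circ$, and $\psi_j$ is independent of $(Y_{S_0},\psi_{j'})$. By (2) and (6),

$$H_{jj'}\prec\eta+\sqrt p\,\eta^2\prec\eta .$$

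Let $H^0$ be $H$ with all entries satisfying $|d(j)-d(j')|\ge m$ set to zero. Since $|B|\prec1$, we get $\|H-H^0\|\prec\eta$. By (3) and (W), we also have $0\preceq H\preceq Cm\log^Kn\cdot\mathrm{Id}$ w.o.p.

*Step 3: decay.* We have

$$A_w(\theta)=A_{S_0}(\theta)+\Psi_B^\top D\Psi_B+\lambda\Bigl(\sum_jw_j\Bigr)\mathrm{Id},$$

where $D$ is diagonal with entries in $[0,K]$. Dropping the last term changes the quantity in the lemma by $O_\prec(p/h^2)$. By the Woodbury identity, what remains is the $(k,k')$ entry of

$$H-HD^{1/2}\bigl(\mathrm{Id}+D^{1/2}HD^{1/2}\bigr)^{-1}D^{1/2}H .$$

Replacing $H$ by $H^0$ costs $O_\prec(\eta)$. The matrix $M=\mathrm{Id}+D^{1/2}H^0D^{1/2}$ has spectrum in $[1/2,\kappa]$, so

$$M^{-1}=\kappa^{-1}\sum_{r\ge0}(\mathrm{Id}-M/\kappa)^r .$$

Each banded factor changes $d$ by less than $m$, while $d(k')-d(k)>\ell-2m$. Hence $H^0_{kk'}=0$, and the terms with $r\le\ell/m-4$ contribute nothing to the $(k,k')$ entry. The rest of the series has norm at most $2\exp(-\frac12\log^2n)$.

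None of the events used depends on $w$ or $\theta$. ∎

**Lemma 3.** *For every sample $S$ and every index $k$, whether or not $k\in S$,*

$$\psi_k^\top(\hat\theta_S-\theta^*)\prec\epsilon .$$

*If $S$ and $S\setminus U$ are samples, then $G(S)-G(S\setminus U)\prec|U|\,\epsilon$.*

*Proof.* Centre $B$ at $i=k$. By (2) and (5), $\psi_k^\top(\hat\theta_{S_0}-\theta^*)\prec\epsilon$. It remains to bound $\psi_k^\top(\hat\theta_S-\hat\theta_{S_0})$.

If $|g'|\le K$, then $\|\nabla l_j\|\prec\sqrt p$ on all of $\Theta$. By (4), $\|\hat\theta_S-\hat\theta_{S_0}\|\prec\eta$, and $\|\psi_k\|\eta\prec\epsilon^2\prec\epsilon$.

If $g$ is quadratic, put $a_j=y_j-\psi_j^\top\hat\theta_{S_0}$. Then

$$\hat\theta_S-\hat\theta_{S_0}=A_S^{-1}\sum_{j\in S\cap B}\bigl(a_j\psi_j-\lambda\hat\theta_{S_0}\bigr).$$

For $j\in B^\circ$ we have $a_j\prec1$ and $\psi_k^\top A_S^{-1}\psi_j\prec\epsilon^2$. For $j\in\partial$, Cauchy–Schwarz gives $a_j\prec1+\sqrt p\,\epsilon$, and Lemma 2 gives $\psi_k^\top A_S^{-1}\psi_j\prec\eta$. The ridge terms contribute $O_\prec(\eta)$. The total is $O_\prec(\epsilon)$, which proves the first claim.

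The first claim and (5) imply $l_k(\hat\theta_S)-l_k(\theta^*)\prec\epsilon$. For $U\subset S$, the difference $G(S)-G(S\setminus U)$ lies between the values of $L_U(\theta)-L_U(\theta^*)$ at $\hat\theta_{S\setminus U}$ and at $\hat\theta_S$. This proves the second claim. ∎

The innovation $\zeta_i$ affects only the observations in $U_i=\{i,\dots,i+m-1\}$. Put

$$\Gamma_i(S)=G(S)-G(S\setminus U_i).$$

With $\mathsf d_i$ acting on $\zeta_i$, we have $\mathsf d_iG(S)=\mathsf d_i\Gamma_i(S)$. Lemma 3 gives $\Gamma_i(S)\prec\epsilon$, so by Lemma 1

$$G(S)-\mathbb EG(S)\prec\sqrt p.\tag{7}$$

**Lemma 4.** *For every sample $S$, $\ \Gamma_i(S)-\Gamma_i(S\setminus\partial)\prec\eta$.*

*Proof.* By Lemma 3, $\|\nabla l_k(\hat\theta_{S_0})\|\prec\sqrt p$ for all $k\in B$. By (4), the maximiser $\hat\theta_w$ of $L_w$ lies within $O_\prec(\eta)$ of $\hat\theta_{S_0}$, for all $w$. It is therefore an interior point, and $y_k-g'(\psi_k^\top\hat\theta_w)\prec1$ for $k\in B$.

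By the implicit function theorem, $G(w)=L_w(\hat\theta_w)-L_w(\theta^*)$ satisfies

$$\frac{\partial^2G}{\partial w_k\,\partial w_{k'}}=\nabla l_k(\hat\theta_w)^\top A_w(\hat\theta_w)^{-1}\nabla l_{k'}(\hat\theta_w).$$

For $k\in U_i$ and $k'\in\partial$ this is $O_\prec(\eta)$, by Lemma 2 and, for the ridge terms, by Cauchy–Schwarz.

Now give a common weight $s$ to $S\cap U_i$, a common weight $t$ to $S\cap\partial$, and weight one to the rest of $S\cap B$. Integrating the mixed derivative over $(s,t)\in[0,1]^2$ proves the lemma. ∎

### 5.3 Adding independent blocks

Let $S$ be a sample, and let $Z,Z'$ be sets of at most $q\le b$ indices. Assume that $S$, $Z$ and $Z'$ are at mutual distance at least $m$. Write $\hat\theta=\hat\theta_S$ and $A=A_S$. Let $\delta_Z$ maximise

$$Q_Z(\delta)=\sum_{k\in Z}\bigl\{y_k\psi_k^\top(\hat\theta+\delta)-g\bigl(\psi_k^\top(\hat\theta+\delta)\bigr)\bigr\}-\tfrac12\delta^\top A\delta .$$

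The first-order condition is

$$A\delta_Z=v_Z:=\sum_{k\in Z}a_k\psi_k,\qquad a_k=y_k-g'\bigl(\psi_k^\top(\hat\theta+\delta_Z)\bigr).$$

Since $\|\nabla Q_Z(0)\|\prec q\sqrt p$, we get $\|\delta_Z\|\prec q\eta$, and hence $a_k\prec q$. If $(x,Y_S)$ is independent of $Y_Z$, then (2) gives

$$x^\top\delta_Z=\sum_{k\in Z}a_k\,\psi_k^\top A^{-1}x\prec q^2\|x\|/h.\tag{8}$$

In particular, $\psi_s^\top\delta_Z\prec q^2\eta$ for every $s\in S\cup Z'$.

**Lemma 5.** *Put $\phi_S(Z)=G(S\cup Z)-G(S)$. Then*

$$\phi_S(Z)=Q_Z(\delta_Z)-\tfrac{\lambda|Z|}2\|\hat\theta\|^2-L_Z(\theta^*)+O_\prec(q^8\eta),\tag{9}$$

$$\phi_S(Z\cup Z')-\phi_S(Z)-\phi_S(Z')=v_Z^\top\delta_{Z'}+O_\prec(q^8/h).\tag{10}$$

*Proof.* Write $\delta=\delta_Z$, $\delta'=\delta_{Z'}$ and $\bar\theta=\hat\theta+\delta+\delta'$. This point lies in $\Theta$ w.o.p. Taylor's formula, (3) and (8) give

$$\bigl\|\nabla L_S(\bar\theta)+A(\delta+\delta')\bigr\|\prec h(q^2\eta)^2\prec q^4,$$

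$$\bigl\|\nabla L_Z(\bar\theta)-A\delta\bigr\|\prec q\cdot q^2\eta\sqrt p+q\prec q^3,$$

and the analogous bound for $Z'$. So the gradient of $L_{S\cup Z\cup Z'}$ at $\bar\theta$ is $O_\prec(q^4)$. By (4), its maximum equals its value at $\bar\theta$ up to $O_\prec(q^8/h)$. The same holds for $S\cup Z$ at $\hat\theta+\delta$, and for $S\cup Z'$ at $\hat\theta+\delta'$.

Expanding $L_S(\hat\theta+\delta)$ to second order, with remainder $O_\prec(h(q^2\eta)^3)$, gives (9).

Up to $O_\prec(q^8/h)$, the left side of (10) is the sum of three terms:

$$\bigl[L_S(\bar\theta)-L_S(\hat\theta+\delta)-L_S(\hat\theta+\delta')+L_S(\hat\theta)\bigr]+\bigl[L_Z(\bar\theta)-L_Z(\hat\theta+\delta)\bigr]+\bigl[L_{Z'}(\bar\theta)-L_{Z'}(\hat\theta+\delta')\bigr].$$

A third-order expansion shows that the first term equals

$$-\delta^\top A\delta'-\tfrac12\bigl(x^\top\delta'+x'^\top\delta\bigr)+O_\prec\bigl(h(q^2\eta)^4\bigr).$$

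Here $x=\sum_{s\in S}g'''(\psi_s^\top\hat\theta)(\psi_s^\top\delta)^2\psi_s$, and $x'$ is defined likewise with $\delta'$. The vector $x$ does not involve $Y_{Z'}$, and $\|x\|\prec q^4$ by (3). So (8) gives $x^\top\delta'\prec q^6/h$, and likewise $x'^\top\delta\prec q^6/h$. The remainder is $O_\prec(q^8/h)$.

The second term equals

$$v_Z^\top\delta'+O_\prec\bigl(q(q^2\eta)^2\bigr)-\lambda|Z|\bigl\{(\hat\theta+\delta)^\top\delta'+\tfrac12\|\delta'\|^2\bigr\}.$$

By (8), this is $\delta^\top A\delta'+O_\prec(q^5/h)$. The third term is symmetric. Adding the three terms gives (10). ∎

**Lemma 6.** *Let $S'\subset S$ be samples from the same interval. Let $Z$ be at distance at least $m$ from $S$, with $|Z|\prec1$. Then*

$$\phi_S(Z)-\phi_{S'}(Z)\prec\epsilon\,b^{-1/2}.$$

*Proof.* Put $\rho=b^{-1/2}$ and $U=S\setminus S'$, so that $|U|\prec\rho^2h$. We have $\nabla L_{S'}(\hat\theta_S)=-\nabla L_U(\hat\theta_S)$. By (3), (5) and Lemma 3,

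$$\|\nabla L_U(\hat\theta_S)\|\prec\sqrt{p|U|}+\|\Psi_U\|\sqrt{|U|}\,\epsilon+|U|\epsilon\prec h\epsilon\rho .$$

Hence $\|\hat\theta_S-\hat\theta_{S'}\|\prec\epsilon\rho$ by (4).

Let $u=\Psi_Z\hat\theta_S$ and $H=\Psi_ZA_S^{-1}\Psi_Z^\top$, and define $u',H'$ in the same way from $S'$. By (2), $\|u-u'\|\prec\epsilon\rho$. Next, $A_S-A_{S'}=\sum_{s\in S}c_s\psi_s\psi_s^\top+\lambda|U|\,\mathrm{Id}$, where

$$\sum_s|c_s|\le K|U|+K\sqrt{2h}\,\|\Psi_S\|\,\|\hat\theta_S-\hat\theta_{S'}\|\prec h\rho .$$

For $k\in Z$ and $s\in S$, both $\psi_k^\top A_S^{-1}\psi_s$ and $\psi_k^\top A_{S'}^{-1}\psi_s$ are $O_\prec(\eta)$, by (2). The resolvent identity gives $\|H-H'\|\prec h\rho\eta^2=\epsilon^2\rho$.

Since $\delta_Z$ has the form $A_S^{-1}\Psi_Z^\top a$,

$$Q_Z(\delta_Z)=\max_{a\in\mathbb R^Z}\Bigl\{\sum_{k\in Z}\bigl[y_k(u+Ha)_k-g\bigl((u+Ha)_k\bigr)\bigr]-\tfrac12a^\top Ha\Bigr\}.$$

For both $S$ and $S'$, the maximum is attained at some $a=O_\prec(1)$, and $u,u',H,H'$ are all $O_\prec(1)$. Inserting each maximiser into the other problem shows that the two maxima differ by $O_\prec(\epsilon\rho)$. Now use (9) and $\eta\prec\epsilon\rho$. ∎

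### 5.4 Reduction to independent blocks

Define the blocks $Z_j=\{jb+1,\dots,jb+b-m\}$. The observations in $Z_j$ are functions of

$$X_j=(\zeta_k:\ jb-m<k\le jb+b-m),$$

and the $X_j$ are i.i.d. For an interval $I$ of length $h$ or $2h$, let $I'$ be the union of the first $\lfloor|I|/b\rfloor-1$ blocks contained in $I$. Then $|I\setminus I'|\prec h/b$, so $I'$ is a sample.

**Lemma 7.** $\ G(I)-G(I')-\mathbb E[G(I)-G(I')]\prec\sqrt{p/b}$.

*Proof.* The difference $G(I)-G(I')$ depends on $O(h)$ innovations. With $\mathsf d_i$ acting on $\zeta_i$,

$$\mathsf d_i[G(I)-G(I')]=\mathsf d_i[\Gamma_i(I)-\Gamma_i(I')].$$

This is always $O_\prec(\epsilon)$. We use that bound for the $O_\prec(h/b)$ indices $i$ whose neighbourhood $B$ meets $I\setminus I'$.

For every other $i$ we have $B\cap I=B\cap I'$. Put $Z=B^\circ\cap I$. By Lemma 4,

$$\Gamma_i(I)=\phi_{I\setminus B}(Z)-\phi_{I\setminus B}(Z\setminus U_i)+O_\prec(\eta).$$

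The same formula holds for $I'$, with the same set $Z$. Lemma 6 therefore gives $\Gamma_i(I)-\Gamma_i(I')\prec\epsilon b^{-1/2}$.

The squares of all these bounds sum to $O_\prec(\epsilon^2h/b)=O_\prec(p/b)$. Apply Lemma 1. ∎

Put $T'(t)=G(I_l')+G(I_r')-G(I')$ and

$$F_\tau=p^{-1/2}\sum_sP(s)\bigl(T'(\tau+s)-\mathbb ET'(\tau+s)\bigr).$$

By (7), $F_\tau\prec1$. By Lemma 7,

$$p^{-1/2}\sum_sP(s)\bigl(T_h(\tau+s)-\mathbb ET_h(\tau+s)\bigr)=F_\tau+O_\prec(b^{-1/2}).\tag{11}$$

Nothing so far has used (V). Assume it now, and put $\mu=2\,\mathbb ET_h(t)$. By (5) and (V), both $\mu/p$ and $p/\mu$ are $O_\prec(1)$. Using (7) to expand the square root,

$$\sqrt{2T_h(t)}=\sqrt\mu+\mu^{-1/2}\bigl(T_h(t)-\mathbb ET_h(t)\bigr)+O_\prec(p^{-1/2}).\tag{12}$$

Consequently $\operatorname{Var}\mathrm{TP}(\tau)\ge\log^{-C}n$, and

$$\mathrm{TP}(\tau)-\mathbb E\,\mathrm{TP}(\tau)=\sqrt{p/\mu}\;F_\tau+O_\prec(b^{-1/2}).\tag{13}$$

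### 5.5 Gaussian approximation

In this section $\mathbb E_j$ and $\mathsf d_j$ act on the block variable $X_j$.

**Lemma 8.** *Let $j\ne j'$, and let $W\prec1$ be a tame function of the blocks that does not depend on $X_{j'}$. Then*

$$\mathsf d_jF_\tau\prec\frac b{\sqrt h},\qquad\mathsf d_j\mathsf d_{j'}F_\tau\prec\frac{b^4}h,\qquad\mathbb E_j\bigl[W\,\mathsf d_j\mathsf d_{j'}F_\tau\bigr]\prec\frac{b^8}{h\sqrt p}.$$

*Proof.* Since $\sum_s|P(s)|=1$, it suffices to treat a single term $p^{-1/2}G(I')$. The first bound follows from Lemma 3.

For the other two bounds we may assume that $I'$ contains both blocks. Apply (10) with $Z=Z_j$, $Z'=Z_{j'}$ and $S=I'\setminus(Z\cup Z')$:

$$\mathsf d_j\mathsf d_{j'}G(I')=\mathsf d_j\mathsf d_{j'}\bigl(v_Z^\top\delta_{Z'}\bigr)+O_\prec(b^8/h).$$

By (8), $v_Z^\top\delta_{Z'}\prec b^4\eta$, which gives the second bound.

For the third bound, write

$$\mathbb E_j\bigl[W\,\mathsf d_j\mathsf d_{j'}(v_Z^\top\delta_{Z'})\bigr]=\mathsf d_{j'}\bigl(x^\top\delta_{Z'}\bigr),\qquad x=\mathbb E_j\bigl[(\mathsf d_jW)\,v_Z\bigr].$$

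Test $x$ against unit vectors, and use Cauchy–Schwarz and (SG):

$$\|x\|\le C\sum_{k\in Z}\bigl(\mathbb E_j[(\mathsf d_jW)^2a_k^2]\bigr)^{1/2}\prec b^2 .$$

The vector $x$ does not depend on $X_{j'}$. So (8) gives $x^\top\delta_{Z'}\prec b^4/h$. ∎

We use three standard facts; see Chernozhukov, Chetverikov and Kato (2013, 2017). Write a rectangle in $\mathbb R^d$ as $\mathcal R_z=\{x:(x,-x)\le z\}$. For a tensor, $\|\cdot\|_1$ is the sum of the absolute values of its entries, and $\|\cdot\|_\infty$ is their maximum.

- *Smoothing.* For $\nu\in(0,1)$ there is a function $f$ with $\mathbf 1_{\mathcal R_z}\le f\le\mathbf 1_{\mathcal R_{z+2\nu}}$ and $\sup\|\nabla^kf\|_1\le C\nu^{-k}\log^k(2d)$ for $k=1,2,3$.
- *Nazarov's inequality.* If all coordinates of a Gaussian vector have variance at least $\sigma^2$, it falls in $\mathcal R_{z+\nu}\setminus\mathcal R_z$ with probability at most $C\nu\sigma^{-1}\sqrt{\log(2d)}$.
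- *Gaussian comparison.* For Gaussian vectors with equal means and covariances $\Sigma,\Sigma'$, the expectations of $f$ differ by at most $\frac12\|\Sigma-\Sigma'\|_\infty\sup\|\nabla^2f\|_1$.

**Proof of Theorem 1.** Each $F_\tau$ depends on at most $J=\lceil4h/b\rceil+1$ consecutive blocks. Group the blocks by the residue $r\in\{1,\dots,J\}$ of their index modulo $J$. Let $\mathcal F_r$ be generated by the first $r$ groups, and put

$$\Delta_r=\mathbb E[F\mid\mathcal F_r]-\mathbb E[F\mid\mathcal F_{r-1}],\qquad V_r=\mathbb E[\Delta_r\Delta_r^\top\mid\mathcal F_{r-1}].$$

The coordinate $F_\tau$ involves at most one block $j$ of group $r$. Hence

$$\Delta_r(\tau)=\mathbb E[\mathsf d_jF_\tau\mid\mathcal F_r]\prec bh^{-1/2}.$$

*Concentration of $V_r$.* The entry $V_r(\tau,\tau')$ vanishes unless $\tau$ and $\tau'$ involve the same block $j$ of group $r$. In that case it equals $\mathbb E_j[\Delta_r(\tau)\Delta_r(\tau')]$.

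Fix a block $j'$ from an earlier group, and decompose each of the two factors as $\mathbb E_{j'}\Delta_r+\mathsf d_{j'}\Delta_r$. The product of the first parts does not depend on $X_{j'}$. The product of the second parts is $O_\prec(b^8/h^2)$, by the second bound of Lemma 8.

For a cross term, put $W=\mathbb E_{j'}\Delta_r(\tau)$. This variable is $\mathcal F_r$-measurable, does not depend on $X_{j'}$, and is $O_\prec(bh^{-1/2})$. By the third bound of Lemma 8,

$$\mathbb E_j\bigl[W\,\mathsf d_{j'}\Delta_r(\tau')\bigr]=\mathbb E\bigl[\mathbb E_j[W\,\mathsf d_j\mathsf d_{j'}F_{\tau'}]\bigm|\mathcal F_r\bigr]\prec b^9h^{-3/2}p^{-1/2}.$$

Thus $\mathsf d_{j'}V_r(\tau,\tau')\prec b^9h^{-3/2}p^{-1/2}$. This entry depends on at most $2J$ blocks, so Lemma 1 gives

$$\sum_{r\le J}\mathbb E\|V_r-\mathbb EV_r\|_\infty\prec J^{3/2}b^9h^{-3/2}p^{-1/2}\prec b^{15/2}p^{-1/2}\prec b^{-1/2}.$$

*Lindeberg replacement.* Take Gaussian vectors $\widetilde\Delta_r\sim\mathcal N(0,\mathbb EV_r)$, independent of each other and of the data. Their sum $\widetilde F$ has the same covariance as $F$. Let $f$ be a smoothed indicator as above.

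For each $r$, replace $\Delta_r$ by $\widetilde\Delta_r$, expanding $f$ around $\sum_{r'<r}\Delta_{r'}+\sum_{r'>r}\widetilde\Delta_{r'}$. The linear terms have mean zero. The quadratic terms differ in mean by at most $\frac12\sup\|\nabla^2f\|_1\,\mathbb E\|V_r-\mathbb EV_r\|_\infty$. Both increments are $O_\prec(bh^{-1/2})$ in the maximum norm. Summing over $r$ gives

$$|\mathbb Ef(F)-\mathbb Ef(\widetilde F)|\prec\nu^{-2}b^{-1/2}+\nu^{-3}b^2h^{-1/2}.$$

*Return to $\mathrm{TP}$.* The last bound persists after shifting the argument of $f$ and rescaling it by $\sqrt{p/\mu}\prec1$. By (13), passing from $\mathbb E\,\mathrm{TP}+\sqrt{p/\mu}\,F$ to $\mathrm{TP}$ costs $O_\prec(\nu^{-1}b^{-1/2})$. The covariances of these two vectors differ entrywise by $O_\prec(b^{-1/2})$. Gaussian comparison therefore gives

$$|\mathbb Ef(\mathrm{TP})-\mathbb Ef(\widetilde{\mathrm{TP}})|\prec\nu^{-2}b^{-1/2}+\nu^{-3}b^2h^{-1/2}.$$

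By Section 5.1, this estimate also holds for the original data. Apply it to the smoothed indicators of $\mathcal R_z$ and $\mathcal R_{z-2\nu}$. Nazarov's inequality adds $O_\prec(\nu)$. With $\nu=b^{-1/6}$, the total is $O_\prec(p^{-1/96})$. ∎

### 5.6 Bootstrap precision

**Proof of Theorem 2.** Given the data, $\mathrm{TP}^\flat$ is Gaussian with mean $\overline{\mathrm{TP}}$ and autocovariance

$$\hat\Sigma(s)=\frac1N\sum_{k:\ k,\,k+s\in\mathcal T_0}\bigl(\mathrm{TP}(k)-\overline{\mathrm{TP}}\bigr)\bigl(\mathrm{TP}(k+s)-\overline{\mathrm{TP}}\bigr).$$

Let $\Sigma(s)$ be the true autocovariance. Let $\Sigma^0(s)$ be the sum above with $\mathbb E\,\mathrm{TP}$ in place of $\overline{\mathrm{TP}}$.

Each $\mathrm{TP}(k)-\mathbb E\,\mathrm{TP}$ is $O_\prec(1)$ and depends on at most $5h$ consecutive innovations. Divide the innovations into $O(N/h)$ groups of $h$ consecutive terms. One group affects $O(h)$ summands, so it changes $\overline{\mathrm{TP}}$ and $\Sigma^0(s)$ by $O_\prec(h/N)$. By Lemma 1, both are within $O_\prec(\sqrt{h/N})$ of their means.

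Moreover, $\mathbb E\Sigma^0(s)=(1-|s|/N)_+\Sigma(s)$, and $\Sigma(s)=0$ for $|s|\ge5h$. Therefore

$$|\overline{\mathrm{TP}}-\mathbb E\,\mathrm{TP}|+\max_s|\hat\Sigma(s)-\Sigma(s)|\prec\sqrt{h/N}.$$

This estimate, too, transfers to the original data. Smoothing, Gaussian comparison and Nazarov's inequality now bound the distance between $\mathrm{TP}^\flat$ and $\widetilde{\mathrm{TP}}$ on rectangles by $O_\prec(\nu^{-2}\sqrt{h/N}+\nu)$. Take $\nu=(h/N)^{1/6}$ and use Theorem 1. This proves the first claim.

Let $\mathcal D$ be the continuous distribution function of $\max\widetilde{\mathrm{TP}}$. We have just shown that w.o.p. $|\mathcal D(z^\flat(\alpha))-(1-\alpha)|\le\varrho$. So $z^\flat(\alpha)$ lies between the deterministic quantiles of $\mathcal D$ at levels $1-\alpha\pm2\varrho$, taken to be infinite if the level is outside $(0,1)$. Apply Theorem 1 at these two thresholds and enlarge $C$. ∎

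### 5.7 TP variance

**Proof of Theorem 3.** *The mean.* By (W), w.o.p.

$$T_h(t)\ge h\|\hat\theta_{I_l}-\hat\theta_{I_r}\|^2/\log^Cn .$$

By (3), $\|\nabla L_{I_r}(\hat\theta_{I_l})\|\prec h\|\hat\theta_{I_l}-\hat\theta_{I_r}\|$.

Condition on $\zeta'$ and on the responses in $I_l$. Then $\nabla L_{I_r}(\hat\theta_{I_l})$ equals $\sum_{k\in I_r}y_k\psi_k$ plus a constant vector, and these $y_k$ are independent. By (F), $\mathbb E\|\nabla L_{I_r}(\hat\theta_{I_l})\|^2\ge hp/K$. Hence $\mathbb ET_h(t)\ge p/\log^Cn$.

*The variance.* By (11), it suffices to prove $\operatorname{Var}F_\tau\ge\log^{-C}n$.

For $|I|=2h$, the variable $G(I')$ is a symmetric function of a fixed number of i.i.d. blocks. Denote its second-order Hoeffding kernel by

$$\mathcal K(X_j,X_{j'})=\mathbb E[\mathsf d_j\mathsf d_{j'}G(I')\mid X_j,X_{j'}].$$

Take $Z_j$ within distance $h/(2K)$ of $\tau+t_2-h$, and $Z_{j'}$ within distance $h/(2K)$ of $\tau+t_1+h$. These blocks are more than $h$ apart, so they never lie in the same half-window. The shifts $s$ for which both lie in the thinned full window at $\tau+s$ form an interval, whose endpoints are within $h/K$ of $t_1$ and $t_2$.

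By (P), the $(j,j')$ Hoeffding component of $\sqrt p\,F_\tau$ is therefore $\mathcal K(X_j,X_{j'})$ times a number of modulus at least $1/K$. There are at least $(h/b)^2/C$ such pairs. By orthogonality,

$$p\operatorname{Var}F_\tau\ge(h/b)^2\,\mathbb E\mathcal K^2/C.\tag{14}$$

To bound $\mathbb E\mathcal K^2$ from below, put

$$\chi_j=\sum_{k\in Z_j}\bigl(y_k-\mathbb E[y_k\mid\zeta']\bigr)\psi_k .$$

This is a centred function of $X_j$. Its summands are uncorrelated, so $\operatorname{Cov}\chi_j\preceq Cb\,\mathrm{Id}$ and $\mathbb E(\chi_j^\top\chi_{j'})^2\le Cb^2p$.

Use the notation of Section 5.3, with $Z=Z_j$, $Z'=Z_{j'}$ and $S=I'\setminus(Z\cup Z')$. Put $M=\mathbb E_j[v_Z\chi_j^\top]$. By (10),

$$\mathbb E[\mathcal K\,\chi_j^\top\chi_{j'}]=\mathbb E\operatorname{tr}(M^\top A^{-1}M)+O_\prec(b^9\sqrt p/h).\tag{15}$$

We have $\operatorname{tr}(A^{-1}M)=\mathbb E_j[\chi_j^\top\delta_Z]$. Differentiating the first-order condition for $\delta_Z$ gives, for $k\in Z$,

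$$\frac{\partial(\psi_k^\top\delta_Z)}{\partial y_k}=\psi_k^\top\bigl(A+\Psi_Z^\top D\Psi_Z\bigr)^{-1}\psi_k\ge\frac{\|\psi_k\|^2}{\|A\|+K\|\Psi_Z\|^2},$$

where $D$ is diagonal with entries in $[0,K]$. The lower bound does not depend on $y_k$, and its denominator is $O_\prec(h)$.

Condition on everything except $\omega_k$. The covariance of $y_k$ with $\psi_k^\top\delta_Z$ is then at least this lower bound times $\operatorname{Var}(y_k\mid\zeta')$. Summing over $k$ and using (F), we get w.o.p.

$$\operatorname{tr}(A^{-1}M)\ge\frac{bp}{h\log^Cn}.$$

By Cauchy–Schwarz and $\operatorname{tr}A^{-1}\prec p/h$,

$$\operatorname{tr}(M^\top A^{-1}M)\ge\frac{\bigl(\operatorname{tr}(A^{-1}M)\bigr)^2}{\operatorname{tr}A^{-1}}\ge\frac{b^2p}{h\log^Cn}.$$

This dominates the error in (15), because $b^7/\sqrt p\le C/b$. Another application of Cauchy–Schwarz gives $\mathbb E\mathcal K^2\ge b^2p/(h^2\log^Cn)$. Insert this into (14). ∎

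### 5.8 Sensitivity

**Proof of Theorem 4.** For least squares, $2T_h(t)=\|\Pi_ty\|^2$. Here $\Pi_t$ is the orthogonal projection onto the part of the column space of the split design that is orthogonal to the pooled design.

Let $T_h^0$ be the statistic for the unchanged sequence, and put $x_i=\psi_i^\top(\theta_2-\theta_1)\mathbf 1\{i\ge\tau^*\}$. Then

$$2T_h(t)=2T_h^0(t)+2\,e^\top\Pi_tx+\|\Pi_tx\|^2 .$$

The noise condition gives $|e^\top\Pi_tx|\le C\|\Pi_tx\|\log n$ w.o.p. Hence, for all $t$,

$$2T_h(t)\ge2T_h^0(t)+\tfrac12\|\Pi_tx\|^2-C\log^2n .$$

If $|t-\tau^*|\ge h$, then $\Pi_tx=0$. At $t=\tau^*$, (W) gives

$$\|\Pi_{\tau^*}x\|^2=\min_\theta\bigl\{\|\Psi_{I_l}\theta\|^2+\|\Psi_{I_r}(\theta_2-\theta_1-\theta)\|^2\bigr\}\ge\frac{h\|\theta_2-\theta_1\|^2}{2\log^Kn}.$$

Let $\mu$ refer to the unchanged sequence, and put $M=\max_{\mathcal T}\mathrm{TP}-\sqrt\mu$. By (7) and (12), there is a fixed power $\Lambda$ of $\log n$ such that w.o.p.:

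- $\mathrm{TP}(t)-\sqrt\mu\ge-\Lambda$ for all $t$;
- $|\mathrm{TP}(t)-\sqrt\mu|\le\Lambda$ whenever $|t-\tau^*|\ge h$;
- $M\ge\Lambda\log n$, provided that the constant $C$ in the theorem is large enough.

In particular, the maximum is attained within distance $h$ of $\tau^*$.

The mean square of $\mathrm{TP}-\sqrt\mu$ over $\mathcal T_0$ is at most $\Lambda^2+2hM^2/N$. This quantity bounds both $(\overline{\mathrm{TP}}-\sqrt\mu)^2$ and $\hat\Sigma(0)$. A union bound over $\mathcal T$ then gives

$$z^\flat(\alpha)-\sqrt\mu\le\bigl(1+\sqrt{2\log(n/\alpha)}\bigr)\bigl(\Lambda+M\sqrt{2h/N}\bigr).$$

Since $\alpha\ge1/n$, $M\ge\Lambda\log n$ and $N\ge h\log^Cn$, the right side is smaller than $M$ for large $n$. ∎
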